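\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Small-Signal Shape Tracking of Soft Manipulators: A Right-Angle Law for Unloaded Cosserat Rods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To first order, internal moments cannot prescribe the position of every material point of a soft manipulator, but they can prescribe the curve on which these points lie.
We ask whether this can be done without exciting an unstable internal motion.
The model is a uniform, undamped Cosserat rod without gravity, clamped at one end and driven by distributed moments, in the plane or in space.
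We show that the zeros of its linearized shape output are determined by a ball rolling along the centerline.
No zero lies in the open right half-plane if the total curvature is at most $\pi/2$, and this constant is sharp.
For circular arcs the exact threshold is about $145^\circ$, and a posture whose tip meets its base always has an unstable zero.
We then turn to the nonlinear rod near any posture that is not straight.
For references and disturbances of size $\eps$, we determine the best achievable shape error to leading order, over all inputs that keep the deviation $o(\sqrt\eps)$ and return the centerline approximately to rest.
This error vanishes for every task if and only if there is no unstable zero.
\end{abstract}

\section{Introduction}
Soft manipulators can wrap around objects and pass through narrow openings.
In such tasks the curve occupied by the body matters, while the location of a given material point on that curve usually does not.
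Controlling the curve is difficult because the body is a continuum with fewer inputs than deformation modes.
The survey \cite{survey} lists provably stable task space control of under-actuated soft robots as an open problem.

Most results on under-actuation use finite-dimensional models.
They include regulators for polynomial curvature models \cite{polynomial}, for collocated coordinates \cite{pustina}, and for discrete elastic rods \cite{liu}.
The zero dynamics, that is, the motions that remain when an output is held fixed, have been studied in this setting for finitely many actuated coordinates \cite{polynomial,nair}.
For the Cosserat-rod partial differential equations \cite{antman}, there are results on boundary stabilization \cite{rodriguez}, and on tracking and controllability under full actuation \cite{zhenglin,thys}.

Our starting point is the work of Zheng, Han, and Lin \cite{source}, who control a planar Cosserat rod by distributed moments alone.
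They observe that moments can impose any rotation of the cross-sections, so that the rotation serves as a virtual input to the centerline.
Their outer loop asks one angle, helped by an adjustable gain, to satisfy an equation with two components.
Their stability theorem presupposes a solution of that equation.

Counting inputs suggests a smaller goal: prescribe only the displacement normal to the centerline, and let the material slide along it.
We ask whether this sliding is stable, or in control terms, whether the manipulator is minimum phase with its whole shape as the output.
We allow zeros on the imaginary axis, since the model has no damping.
For a uniform rod without gravity, the answer depends on the posture and on no material constant.
\begin{itemize}
\item Every posture of total curvature at most $\pi/2$ is minimum phase, and $\pi/2$ cannot be increased. Closed loops are never minimum phase, yet some spirals of arbitrarily large total curvature are (Theorem~\ref{thm:angle}).
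\item Near a posture that is not straight, the unstable zeros are the only obstruction to small-signal shape tracking by the nonlinear rod, in the sense of Problem~\ref{prob}. They give the best achievable error exactly (Theorem~\ref{thm:limit}).
\item For circular arcs we count the unstable zeros. The first pair appears at a bending angle of about $145^\circ$ (Theorem~\ref{thm:arc}).
\end{itemize}
In the plane, the obstruction persists under weak gravity (Corollary~\ref{cor:gravity}).
To our knowledge, the zeros of the whole-shape output have not been studied before.

Several of the ideas have classical sources.
The tip output of a flexible link is known to be non-minimum phase \cite{cannon}, but there the sensor is far from the actuator.
Here both cover the entire body.
The relation between unstable zeros and best achievable accuracy is known for finite-dimensional systems \cite{kwakernaak,qiu,seron}, and \cite{priola} treats a related question for semigroups.
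We prove it for the rod by a duality argument in the style of \cite{lions}.
The rolling equations are standard \cite{bor}, and their hyperbolic version is used for path signatures \cite{hambly}.
We count zeros by Rouch\'e's theorem and a Pr\"ufer angle, as in Sturm--Liouville theory \cite{poschel}.
The sharp integral threshold resembles that of Klaus and Shaw \cite{klaus} for a different spectral problem.

Section~\ref{sec:model} gives the model and the problem.
We locate the zeros in Section~\ref{sec:zeros} and derive the tracking limit in Section~\ref{sec:limit}.
Section~\ref{sec:arc} treats circular arcs, and Section~\ref{sec:conclusion} states what remains open.

\section{Modeling and Problem Statement}\label{sec:model}
Let $s\in[0,\ell]$ be the undeformed arc length, $p(s,t)\in\mathbb R^3$ the centerline, and $R(s,t)\in SO(3)$ the rotation of the cross-section.
Define $w$ and $u$ by $R_t=Rw^\wedge$ and $R_s=Ru^\wedge$, where $a^\wedge b=a\times b$.
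We use the model of \cite{source} with moment inputs $m_c(s,t)$ and no gravity:
\begin{align}
 p_{tt}&=N_s,\qquad N=RK(R^\top p_s-\bar q),\label{eq:trans}\\
 (RJw)_t&=M_s+p_s\times N,\label{eq:rot}
\end{align}
where $M=R\big(K_2(u-\bar u)-m_c\big)$, and
\begin{align}\label{eq:bc}
 p=0,\ R=I\ \text{ at }s=0,\quad N=M=0\ \text{ at }s=\ell.
\end{align}
The matrices $K,K_2,J$ are constant and positive-definite, $K$ is diagonal, $\bar q$ is the last standard basis vector, and $\bar u$ is the undeformed angular strain.
Units are chosen so that the mass per unit length and the axial stiffness equal one.
Thus $K\bar q=\bar q$, and axial waves have unit speed.
In the planar case, $p\in\mathbb R^2$, $R\in SO(2)$, and \eqref{eq:rot} is scalar.
We treat the dimensions $d=2,3$ together.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,\ell)$.
Let $V=\{x\in H^1(0,\ell;\mathbb R^d):x(0)=0\}$ with norm $\|x_s\|$, and let $X=V\times L^2$.
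A \emph{motion} is a solution of \eqref{eq:trans}--\eqref{eq:bc}, for some input, with $(p,p_t)$ continuous in $X$.
Equation \eqref{eq:trans} and the condition $N(\ell,t)=0$ are understood weakly.

As in \cite{source}, $R$ is a virtual input.
If $R$ is smooth and $R(0,t)=I$, then \eqref{eq:trans} is a linear wave equation for $p$, well posed in $X$.
The remaining equations hold with
\begin{align}\label{eq:mc}
 m_c=K_2(u-\bar u)-R^\top\!\!\int_s^\ell\big[p_s\times N-(RJw)_t\big]dr.
\end{align}

A \emph{posture} is a smooth unit-speed curve $\gamma:[0,\ell]\to\mathbb R^d$ with $\gamma(0)=0$, whose tangent $T=\gamma'$ satisfies $T(0)=\bar q$.
Its total curvature is
\begin{align*}
 \Theta=\int_0^\ell|T'|\,ds.
\end{align*}
Fix a smooth rotation field $R_*(s)$ with $R_*\bar q=T$ and $R_*(0)=I$.
Then $(\gamma,R_*)$ is an equilibrium with $N=0$.
Let $P=I-TT^\top$, and call a field $f$ \emph{normal} if $T\cdot f=0$.
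With $\tilde p=p-\gamma$, the \emph{shape output} is $P\tilde p$.
It measures, to first order, how far the body has moved off the curve.

Put $B=R_*KR_*^\top$ and $Q=RR_*^\top=I+E$.
The symmetric matrix $B$ fixes $T$ and maps the normal space onto itself.
Since $|E|\le2$,
\begin{align*}
 N&=QB(Q^\top p_s-T)\\
  &=B(\tilde p_s+E^\top T)+O(|E|^2+|E||\tilde p_s|).
\end{align*}
Moreover, $|QT|=1$ gives $T\cdot ET=-|ET|^2/2$.
Hence, for all values of $R$ and $p_s$,
\begin{align}\label{eq:key}
 |T\cdot(N-\tilde p_s)|\le C\big(|R-R_*|^2+|\tilde p_s|^2\big).
\end{align}
The virtual input therefore changes the axial force law only at second order.

A \emph{task} consists of a disturbance $(x_0,x_1)\in X$ and a normal reference $y^*\in L^2(0,\infty;L^2)$ that vanishes after some time $t^*$.
For small $\eps>0$, the rod starts from
\begin{align}\label{eq:ic}
 p=\gamma+\eps x_0,\quad p_t=\eps x_1,\quad R=R_*,\quad R_t=0.
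\end{align}
Its shape should follow $\eps y^*$, and its centerline should then be back at rest.
For $\delta>0$, a \emph{$\delta$-recovery} is a family of motions, indexed by $\eps$, on a common interval $[0,\tau]$ with $\tau\ge t^*$, that satisfy \eqref{eq:ic} and
\begin{gather}
 \int_0^\tau\big(\|\tilde p_s\|^2+\|R-R_*\|^2\big)dt=o(\eps),\label{eq:small}\\
 \limsup_{\eps\to0}\eps^{-1}\|(\tilde p,\tilde p_t)(\tau)\|_X\le\delta.\label{eq:rest}
\end{gather}
Condition \eqref{eq:small} is what we mean by small-signal.
It allows a response of size $o(\sqrt\eps)$ to a task of size $\eps$.
No causality or bound on $m_c$ is required.
In particular, any controller that achieves $\|(\tilde p,\tilde p_t)\|_X+\|R-R_*\|\le C\eps e^{-\alpha t}$ with $\alpha>0$ gives a $\delta$-recovery for every $\delta$.

The \emph{cost} of a recovery is
\begin{align*}
 \limsup_{\eps\to0}\ \eps^{-2}\int_0^\tau\|P\tilde p-\eps y^*\|^2dt.
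\end{align*}
Let $\mathcal J_\delta\in[0,\infty]$ be the infimum of this cost over all $\delta$-recoveries, of any duration, and let $\mathcal J=\lim_{\delta\downarrow0}\mathcal J_\delta$.

\begin{problem}\label{prob}
Compute $\mathcal J$, and find the postures at which $\mathcal J=0$ for every task.
\end{problem}

\section{Zero Dynamics of the Shape Output}\label{sec:zeros}
In this section, we find the modes of the linearized rod that leave its shape unchanged.

For a normal field $v(s,t)$, tilt the cross-sections by
\begin{align}\label{eq:tilt}
 R=\exp\big(\eps(vT^\top-Tv^\top)\big)R_*.
\end{align}
A twist about $T$ would not affect $N$ at first order.
With $\tilde p\approx\eps x$, the linearization of \eqref{eq:trans} is
\begin{align}\label{eq:lin}
\begin{split}
 &x_{tt}=n_s,\qquad n=B(x_s-v),\\
 &x(0,t)=0,\qquad n(\ell,t)=0.
\end{split}
\end{align}
We call $z\in\mathbb C$ a \emph{zero} if \eqref{eq:lin} has a nonzero solution $x=e^{zt}\xi(s)T(s)$ with $v=e^{zt}v_0(s)$ for some normal $v_0\in L^2$.
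This definition ignores the clamping condition $v(0,t)=0$, which is enforced in Theorem~\ref{thm:limit}.

\noindent\textbf{The characteristic function.}
In \eqref{eq:lin} we have $T\cdot n=T\cdot x_s$, while $v$ can give $Pn$ any value.
After the factor $e^{zt}$ is removed, a zero mode therefore solves
\begin{align}\label{eq:primal}
 \xi'=T\cdot n,\quad n'=z^2\xi T,\quad n(\ell)=0,
\end{align}
with $\xi(0)=0$.
Define a scalar $\eta_z(s)$ and a vector $\psi_z(s)$ by
\begin{align}\label{eq:ode}
\begin{split}
 &\eta_z'=z^2\,T\cdot\psi_z,\qquad\psi_z'=\eta_zT,\\
 &\eta_z(0)=1,\qquad\psi_z(0)=0,
\end{split}
\end{align}
and set $\Delta(z)=\eta_z(\ell)$.
This function is entire and even, has real Taylor coefficients, and satisfies $\Delta(0)=1$.
For a solution of \eqref{eq:primal}, the quantity $\xi\eta_z-n\cdot\psi_z$ is constant in $s$, so
\begin{align}\label{eq:recip}
 \xi(0)=\Delta(z)\,\xi(\ell).
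\end{align}
The zeros are thus exactly the roots of $\Delta$.
We call a zero \emph{unstable} if $\re z>0$, and let $\nu$ be the number of unstable zeros with multiplicity.
The posture is \emph{minimum phase} if $\nu=0$.

\noindent\textbf{The rolling ball.}
For $z=i\omega$ with $\omega>0$, equation \eqref{eq:ode} rotates the unit vector $(\eta_z,\omega\psi_z)\in\mathbb R\times\mathbb R^d$ at rate $\omega$, in the plane spanned by the first axis and $T(s)$.
Regard the first axis as vertical.
This is then the motion of a ball of radius $1/\omega$ rolling along $\gamma$ without slipping or twisting.
For $d=2$ it is an ordinary ball on a table.
Consequently, \emph{$\Delta(i\omega)$ is the cosine of the final tilt of the diameter that was initially vertical}, and $i\omega$ is a zero exactly when that diameter ends up horizontal.

\noindent\textbf{A scalar equation.}
Take a Bishop frame \cite{bishop}, that is, orthonormal normal fields $b_1,\dots,b_{d-1}$ with $b_i'=-\kappa_iT$ and $T'=\sum_i\kappa_ib_i$.
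Write $\kappa=(\kappa_i)$.
By \eqref{eq:ode}, $(z^2b_i\cdot\psi_z)'=-\kappa_i\eta_z'$.
Differentiating $\eta_z'$ gives
\begin{align}\label{eq:scalar}
 \eta_z''=z^2\eta_z+\mathcal W\eta_z,\qquad\eta_z'(0)=0,
\end{align}
where $(\mathcal Wf)(s)=-\kappa(s)\cdot\int_0^s\kappa f'\,dr$.
An integration by parts shows that
\begin{align}\label{eq:volterra}
 |(\mathcal Wf)(s)|\le C\max_{[0,s]}|f|.
\end{align}

The next lemma shows that rolling balls of real radius also count the unstable zeros.

\begin{lemma}\label{lem:count}
As $|z|\to\infty$, uniformly in $s$,
\begin{align}\label{eq:asym}
 |\eta_z-\cosh zs|+\Big|\frac{\eta_z'}{z}-\sinh zs\Big|\le\frac{Ce^{s|\re z|}}{|z|}.
\end{align}
The number $\nu$ is finite, and for every large integer $j$,
\begin{align}\label{eq:count}
 \nu=j-\#\{\omega\in(0,j\pi/\ell):\Delta(i\omega)=0\},
\end{align}
where roots are counted with multiplicity.
\end{lemma}

\begin{proof}
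By \eqref{eq:scalar},
\begin{align*}
 \eta_z(s)=\cosh zs+\int_0^s\frac{\sinh z(s-r)}{z}(\mathcal W\eta_z)(r)\,dr.
\end{align*}
By \eqref{eq:volterra}, $m=\max_se^{-s|\re z|}|\eta_z(s)|$ satisfies $m\le1+Cm/|z|$, so $m\le2$ for large $|z|$.
Inserting this bound in the integral equation and in its derivative proves \eqref{eq:asym}.

The circles $|z|=j\pi/\ell$ stay a fixed distance from the roots of $\cosh z\ell$, so on them
\begin{align}\label{eq:cosh}
 |\cosh z\ell|\ge c\,e^{\ell|\re z|}
\end{align}
with $c>0$ independent of $j$.
By Rouch\'e's theorem, $\Delta$ has $2j$ roots inside the $j$-th circle for large $j$.
Each distant annulus between consecutive circles thus contains two roots.
Both are imaginary, because $\Delta(i\omega)$ is real and has sign $(-1)^j$ at $\omega=\pm j\pi/\ell$.
Hence $\nu$ is finite, and \eqref{eq:count} follows from the evenness of $\Delta$.
\end{proof}

\begin{theorem}\label{thm:angle}
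Consider the gravity-free rod \eqref{eq:trans}--\eqref{eq:bc} with $d=2$ or $d=3$.
\begin{enumerate}
\item Every posture with $\Theta\le\pi/2$ is minimum phase.
\item For each $\Theta\in(\pi/2,\pi)$, there are planar postures of total curvature $\Theta$ with arbitrarily large $\nu$.
\item If $\pm z_1,\pm z_2,\dots$ are the zeros, with multiplicity, then
\begin{align}\label{eq:sum}
 -\sum_jz_j^{-2}=\tfrac12|\gamma(\ell)|^2.
\end{align}
A posture with $\gamma(\ell)=0$ is not minimum phase.
\item A planar posture whose curvature $\kappa$ is nonnegative and nonincreasing, with $s\kappa(s)\le1/2$, is minimum phase. The same holds if $s$ is measured from the tip. Such postures can have arbitrarily large $\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first derive a criterion used in parts (1) and (4).
For $\omega\ge0$, put $\eta=\eta_{i\omega}$, $a=\omega T\cdot\psi_{i\omega}$, and $\beta_k=\omega b_k\cdot\psi_{i\omega}$.
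Then $\eta^2+a^2+|\beta|^2=1$ and
\begin{align}\label{eq:frame}
 \eta'=-\omega a,\quad a'=\omega\eta+\kappa\cdot\beta,\quad\beta'=-a\kappa.
\end{align}
We claim that
\begin{align}\label{eq:criterion}
 |\beta(s,\omega)|<1\ \text{ for all }s,\omega\quad\Longrightarrow\quad\nu=0.
\end{align}
Under this hypothesis, $\eta+ia$ does not vanish on $[0,\ell]\times[0,\infty)$.
It has a continuous argument $\varphi(s,\omega)$ that is zero on $s=0$ and on $\omega=0$.
By \eqref{eq:asym}, $\eta+ia=e^{i\omega s}(1+O(1/\omega))$ uniformly in $s$.
Following the argument from $s=0$ gives $\varphi(\ell,\omega)=\omega\ell+O(1/\omega)$.
For large $j$, the function $\varphi(\ell,\cdot)$ therefore takes each of the values $\pi/2,3\pi/2,\dots,(j-\frac12)\pi$ on $(0,j\pi/\ell)$.
This gives $j$ distinct roots of $\Delta(i\omega)$, and \eqref{eq:count} yields $\nu=0$.

(1) By \eqref{eq:frame}, $|\beta'|\le|\kappa|\sqrt{1-|\beta|^2}$.
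Hence $\arcsin|\beta(s)|\le\int_0^s|\kappa|\,dr$ as long as $|\beta|<1$.
If $\Theta<\pi/2$, then $|\beta|\le\sin\Theta<1$ throughout, and \eqref{eq:criterion} applies.
If $\Theta=\pi/2$, replace $\kappa$ by $\lambda\kappa$ and let $\lambda\uparrow1$.
The characteristic functions converge locally uniformly to $\Delta\not\equiv0$, and Hurwitz's theorem gives $\nu=0$.

(2) Consider two straight segments of length $\ell/2$ whose tangents differ by the angle $\Theta$.
Solving \eqref{eq:ode} on each gives
\begin{align*}
 \Delta(z)&=\cosh^2(z\ell/2)+\cos\Theta\,\sinh^2(z\ell/2)\\
 &=\cos^2(\Theta/2)\cosh z\ell+\sin^2(\Theta/2).
\end{align*}
Since $\tan^2(\Theta/2)>1$, this function has the unstable roots
\begin{align*}
 z\ell=\operatorname{arcosh}\big(\tan^2(\Theta/2)\big)+(2k+1)\pi i,\quad k\in\mathbb Z.
\end{align*}
Round the corner by turning $T$ smoothly and monotonically on a short interval.
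The total curvature is then $\Theta$.
As the interval shrinks, $T$ converges in $L^1$, so the characteristic functions converge locally uniformly by Gronwall's inequality.
By Hurwitz's theorem, any given finite number of the unstable roots persists.

(3) Expanding \eqref{eq:ode} in $z^2$ gives $\psi_0=\gamma$ and
\begin{align*}
 \Delta(z)=1+\tfrac12|\gamma(\ell)|^2z^2+O(z^4).
\end{align*}
By \eqref{eq:asym}, $\Delta$ has order at most $1/2$ as a function of $z^2$.
Hadamard's factorization gives $\Delta(z)=\prod_j(1-z^2/z_j^2)$, and \eqref{eq:sum} follows.
Zeros exist by Lemma~\ref{lem:count}.
If all of them are imaginary, the left side of \eqref{eq:sum} is positive, so $\gamma(\ell)\ne0$.

(4) Here $\beta$ is a scalar. For $\omega>0$, equation \eqref{eq:frame} gives
\begin{align*}
 -\omega\beta(s)&=\int_0^s\kappa\,(1-\eta)'\,dr\\
 &=\kappa(s)(1-\eta(s))+\int_0^s|\kappa'|(1-\eta)\,dr.
\end{align*}
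The ball turns at rate $\omega$, so $0\le1-\eta(r)\le1-\cos\min(\omega r,\pi)$.
Insert these bounds and reverse the integration by parts.
We obtain
\begin{align*}
 0\le-\beta(s)&\le\int_0^{\min(s,\pi/\omega)}\kappa(r)\sin\omega r\,dr\\
 &\le\frac12\int_0^\pi\frac{\sin r}{r}\,dr<0.93,
\end{align*}
and \eqref{eq:criterion} applies.
Read from the tip with $\xi(\ell)=1$, system \eqref{eq:primal} is the system for $(\eta_z,z^2\psi_z)$ on the reversed curve.
By \eqref{eq:recip}, reversing the curve thus leaves $\Delta$ unchanged.
Finally, the logarithmic spiral $\kappa=1/(2(s+s_0))$, $s_0>0$, satisfies the hypotheses and has $\Theta=\frac12\log(1+\ell/s_0)$.
\end{proof}

\begin{remark}
A rod sliding in a frictionless tube conserves energy, because the wall pushes only in normal directions.
Moments must instead hold the shape through the shear force $Pn$.
For $x=\xi(s,t)T$, equation \eqref{eq:lin} gives $\xi_{tt}=\xi_{ss}-T'\cdot Pn$.
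Wherever the rod is curved, the shear force does work on the sliding motion.
\end{remark}

\section{Limits of Shape Tracking}\label{sec:limit}
In this section, we solve Problem~\ref{prob} for every posture that is not straight.
The idea is to test \eqref{eq:trans} against fields on which the shear force does no work.

An \emph{adjoint field} on a time interval is a real field $\Psi$, with $(\Psi,\Psi_t)$ continuous in $X$, that satisfies weakly
\begin{align}\label{eq:adj}
 \Psi_{tt}-\Psi_{ss}=h,\quad\Psi_s(\ell,t)=0,\quad P\Psi_s=0
\end{align}
for a normal field $h$ that is locally square integrable in time with values in $L^2$.
We call $h$ the \emph{source} of $\Psi$ and write $\Psi_s=\eta T$.
The norm of $h$ in $L^2$ over both space and time is denoted by $\|h\|_2$.

By \eqref{eq:ode}, the complex field $e^{-zt}\psi_z(s)$ satisfies the first and third equations of \eqref{eq:adj}, with the normal source
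\begin{align*}
 e^{-zt}\chi_z,\qquad\chi_z=z^2P\psi_z-\eta_zT'.
\end{align*}
Its derivative at $s=\ell$ is $e^{-zt}\Delta(z)T(\ell)$.
Let $\mathcal S$ be the space of real fields in the complex span of
\begin{align}\label{eq:modes}
 \partial_z^k\big(e^{-zt}\psi_z(s)\big),
\end{align}
where $z$ is an unstable zero and $k\ge0$ is less than its multiplicity.
The elements of $\mathcal S$ are smooth adjoint fields on $[0,\infty)$ that decay exponentially.
The field \eqref{eq:modes} has $\eta(0,t)=(-t)^ke^{-zt}$, so $\dim\mathcal S=\nu$.

A task defines a linear functional on adjoint fields,
\begin{align*}
 L(\Psi)=\langle x_1,\Psi(\cdot,0)\rangle-\langle x_0,\Psi_t(\cdot,0)\rangle-\int_0^{t^*}\!\langle y^*,h\rangle dt.
\end{align*}

\begin{theorem}\label{thm:limit}
Consider the nonlinear gravity-free rod \eqref{eq:trans}--\eqref{eq:bc} at a posture that is not straight.
For every task,
\begin{align}\label{eq:value}
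 \mathcal J=\max\big\{L(\Psi)^2:\Psi\in\mathcal S,\ \|h\|_2\le1\big\}.
\end{align}
This value is approached by recoveries in which $R$ is smooth, $R-R_*=O(\eps)$, and $R=R_*$ near the final time.

The tasks with $\mathcal J=0$ form a subspace of codimension $\nu$.
The codimension is also $\nu$ among pure tracking tasks ($x_0=x_1=0$) and among pure sliding disturbances ($y^*=Px_0=Px_1=0$).
In particular, $\mathcal J=0$ for every task if and only if the posture is minimum phase.
\end{theorem}

We need two lemmas.
The first says that an adjoint field on a curved rod is determined by its source.

\begin{lemma}\label{lem:obs}
If $\gamma$ is not straight, there is a constant $C$ such that every adjoint field on $[t_0,t_0+2\ell]$ satisfies
\begin{align*}
 \|(\Psi,\Psi_t)(t_0)\|_X^2\le C\int_{t_0}^{t_0+2\ell}\|h\|^2dt.
\end{align*}
\end{lemma}

\begin{proof}
Take $t_0=0$ and write $\Psi=\Psi^0+\Psi^1$.
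Here $\Psi^0$ solves the free wave equation with the initial data of $\Psi$, and $\Psi^1$ has zero initial data and source $h$.
Both have the boundary conditions of $\Psi$.
Since $P\Psi_s^0=-P\Psi_s^1$, the energy estimate for $\Psi^1$ gives
\begin{align*}
 \int_0^{2\ell}\|P\Psi^0_s\|^2dt\le C\int_0^{2\ell}\|h\|^2dt.
\end{align*}
With $\omega_j=(j+\frac12)\pi/\ell$ and vectors $f_j,g_j\in\mathbb R^d$,
\begin{align*}
 \Psi_s^0=\sum_{j\ge0}(f_j\cos\omega_jt+g_j\sin\omega_jt)\cos\omega_js,
\end{align*}
and $\|(\Psi,\Psi_t)(0)\|_X^2=\frac\ell2\sum_j(|f_j|^2+|g_j|^2)$.
The time factors are orthogonal on $[0,2\ell]$, so
\begin{align*}
 \int_0^{2\ell}\|P\Psi_s^0\|^2dt=\ell\sum_j\big(f_j^\top G_jf_j+g_j^\top G_jg_j\big),
\end{align*}
where $G_j=\int_0^\ell P(s)\cos^2\omega_js\,ds$.
No nonzero vector is parallel to $T(s)$ for all $s$.
Hence each $G_j$ is positive-definite, and so is their limit $\frac12\int_0^\ell P\,ds$.
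The $G_j$ are therefore uniformly positive-definite, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:class}
If $\gamma$ is not straight, every adjoint field on $[0,\infty)$ with $\|h\|_2<\infty$ belongs to $\mathcal S$.
\end{lemma}

\begin{proof}
Integrating Lemma~\ref{lem:obs} in $t_0$ gives $(\Psi,\Psi_t)\in L^2(0,\infty;X)$.
Let $\rho_k$ be mollifiers supported in $(0,1/k)$.
The fields
\begin{align}\label{eq:mollify}
 \Psi^k(s,t)=\int\rho_k(r)\Psi(s,t+r)\,dr
\end{align}
are adjoint fields and converge to $\Psi$ in $L^2(0,\infty;V)$.
Since $\mathcal S$ is finite-dimensional, it suffices to treat these.
We may thus assume, using \eqref{eq:adj}, that $\Psi$ and all its time derivatives lie in $L^2(0,\infty;H^2)$.

The tangential part of \eqref{eq:adj} is $\eta_s=T\cdot\Psi_{tt}$.
So $\eta$ and its time derivatives lie in $L^2(0,\infty;H^3)$.
The computation that led to \eqref{eq:scalar} gives
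\begin{align*}
 \eta_{ss}=\eta_{tt}+\mathcal W\eta,\qquad\eta_s(0,t)=\eta(\ell,t)=0.
\end{align*}
For $\re z>0$, the Laplace transform $\hat\eta(s,z)$ therefore solves
\begin{align}\label{eq:laplace}
\begin{split}
 &\hat\eta''-z^2\hat\eta-\mathcal W\hat\eta=-(z\eta+\eta_t)(\cdot,0),\\
 &\hat\eta'(0,z)=\hat\eta(\ell,z)=0.
\end{split}
\end{align}
The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:hardy}
 \|\hat\eta(\cdot,z)\|_{L^\infty}\le C(\re z)^{-1/2}.
\end{align}

By \eqref{eq:volterra} and Picard iteration, the equation in \eqref{eq:laplace} has a unique solution for given Cauchy data at $s=0$.
Let $\zeta_z$ be the solution with zero Cauchy data, which is entire in $z$.
Then
\begin{align}\label{eq:repr}
 \hat\eta=F(z)\eta_z+\zeta_z,\qquad F(z)=-\zeta_z(\ell)/\Delta(z).
\end{align}
This extends $\hat\eta$ to a meromorphic solution of \eqref{eq:laplace} on $\mathbb C$.
By \eqref{eq:hardy}, $F=\hat\eta(0,\cdot)$ has no pole with $\re z\ge0$.
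Its poles are thus negatives of unstable zeros, of order at most their multiplicity.
The sum of its principal parts is the Laplace transform of a real combination of the functions $(-t)^ke^{-zt}$ that arise from \eqref{eq:modes}.
After subtracting an element of $\mathcal S$ from $\Psi$, we may assume that $F$, and hence $\hat\eta$, is entire.

The Green's function of $\partial_s^2-z^2$ for the boundary conditions in \eqref{eq:laplace} is
\begin{align*}
 -\frac{\cosh(z\min(s,r))\,\sinh(z(\ell-\max(s,r)))}{z\cosh z\ell}.
\end{align*}
By \eqref{eq:cosh}, it is $O(1/|z|)$ on the circles $|z|=j\pi/\ell$.
There, \eqref{eq:laplace} and \eqref{eq:volterra} give
\begin{align*}
 \|\hat\eta\|_{L^\infty}\le C|z|^{-1}\big(\|\hat\eta\|_{L^\infty}+1+|z|\big).
\end{align*}
So $\hat\eta$ is uniformly bounded on these circles for large $j$.
By the maximum principle and Liouville's theorem, it is constant in $z$, and by \eqref{eq:hardy} it is zero.
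Thus $\eta=0$ and $\Psi=0$.
\end{proof}

We now prove Theorem~\ref{thm:limit}.

\begin{proof}
Let $\mathcal J_*$ be the right side of \eqref{eq:value}.
By Lemma~\ref{lem:obs}, $\|h\|_2$ is a norm on $\mathcal S$, so the maximum exists.
We first prove $\mathcal J\ge\mathcal J_*$.
We then construct inputs for the linearized rod and transfer them to the nonlinear rod.

(1) Lower bound.
Take a $\delta$-recovery and $\Psi\in\mathcal S$ with $\|h\|_2\le1$.
Let $\Lambda(t)=\langle\tilde p_t,\Psi\rangle-\langle\tilde p,\Psi_t\rangle$.
By \eqref{eq:trans} and \eqref{eq:adj},
\begin{align*}
 \Lambda'&=-\langle N,\Psi_s\rangle+\langle\tilde p_s,\Psi_s\rangle-\langle\tilde p,h\rangle\\
 &=-\langle T\cdot(N-\tilde p_s),\eta\rangle-\langle P\tilde p,h\rangle.
\end{align*}
The function $\eta$ is bounded.
By \eqref{eq:key} and \eqref{eq:small}, the first term has integral $o(\eps)$.
Therefore
\begin{align*}
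 \eps L(\Psi)=\int_0^\tau\langle P\tilde p-\eps y^*,h\rangle dt+\Lambda(\tau)+o(\eps).
\end{align*}
Using \eqref{eq:rest}, we obtain $|L(\Psi)|\le\sqrt{\text{cost}}+C_\Psi\delta$.
The constant $C_\Psi$ does not depend on $\tau$, because $\Psi$ and $\Psi_t$ are bounded.
Hence $\mathcal J\ge\mathcal J_*$.

(2) Inputs for the linearized rod.
Fix $\lambda>\sqrt{\mathcal J_*}$ and $\tau>1+\max(t^*,2\ell)$.
Let $v$ range over smooth normal fields with compact support in $(0,\ell)\times(0,\tau)$.
Let $x$ solve \eqref{eq:lin} with initial data $(x_0,x_1)$.
Denote by $\mathcal A_\tau$ the closure of the affine set of all pairs
\begin{align*}
 \big(Px-y^*,\ (x,x_t)(\tau)\big)\in Y_\tau\times X,
\end{align*}
where $Y_\tau$ is the space of normal fields in $L^2((0,\ell)\times(0,\tau))$.
We claim that, for large $\tau$,
\begin{align}\label{eq:claim}
 (e,0)\in\mathcal A_\tau\quad\text{for some }e\text{ with }\|e\|_2\le\lambda.
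\end{align}

Suppose that \eqref{eq:claim} fails.
The set of pairs $(e,0)$ with $\|e\|_2\le\lambda$ is convex and weakly compact, so it can be strictly separated from $\mathcal A_\tau$.
There are thus $h\in Y_\tau$ and $\phi\in X'$ such that, for all $v$,
\begin{align}\label{eq:sep}
 \int_0^\tau\langle Px-y^*,h\rangle dt+\phi\big((x,x_t)(\tau)\big)>\lambda\|h\|_2.
\end{align}
Let $A=-\partial_sB\partial_s$ be the positive self-adjoint operator with form domain $V$.
Solve $\Psi_{tt}+A\Psi=h$ backward in $L^2\times V'$, with the final data for which
\begin{align*}
 \phi(f,g)=\langle g,\Psi(\cdot,\tau)\rangle-\langle f,\Psi_t(\cdot,\tau)\rangle.
\end{align*}
Since $x_{tt}+Ax=-(Bv)_s$, Green's formula turns the left side of \eqref{eq:sep} into
\begin{align*}
 L(\Psi)-\int_0^\tau\langle(Bv)_s,\Psi\rangle dt.
\end{align*}
This expression is affine in $v$ and bounded below, so it is constant.
As $Bv$ is an arbitrary normal test field, we obtain $P\Psi_s=0$ in distributions and $L(\Psi)>\lambda\|h\|_2$.

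On $[0,\tau-1]$, the mollified fields \eqref{eq:mollify} are smooth in time with values in the domain of $A$.
They satisfy $P\Psi^k_s=0$, and hence $B\Psi_s^k=\Psi_s^k$.
They are therefore adjoint fields, and their sources converge to $h$ in $L^2$.
By Lemma~\ref{lem:obs} and the energy estimate, $(\Psi^k,\Psi_t^k)$ is Cauchy in $C([0,\tau-1];X)$.
So $\Psi$ is itself an adjoint field on $[0,\tau-1]$.
If $h=0$, Lemma~\ref{lem:obs} gives $L(\Psi)=0$, a contradiction.
We may thus normalize so that $\|h\|_2=1$ and $L(\Psi)>\lambda$.

Suppose this happens along a sequence $\tau\to\infty$.
Extend the sources by zero.
By Lemma~\ref{lem:obs}, the initial data are bounded in $X$, so the sources and initial data converge weakly along a subsequence.
The corresponding solutions of the wave equation converge weakly in $X$ at each time.
Their limit is an adjoint field on $[0,\infty)$ with $\|h\|_2\le1$ and $L(\Psi)\ge\lambda$.
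By Lemma~\ref{lem:class} it lies in $\mathcal S$, which contradicts $\lambda>\sqrt{\mathcal J_*}$.
This proves \eqref{eq:claim}.

(3) Inputs for the nonlinear rod.
Given $\delta>0$, use \eqref{eq:claim} to choose $v$ such that
\begin{align*}
 \|Px-y^*\|_2\le\lambda+\delta,\qquad\|(x,x_t)(\tau)\|_X\le\delta.
\end{align*}
Define $R$ by \eqref{eq:tilt}, solve \eqref{eq:trans} for $p$, and define $m_c$ by \eqref{eq:mc}.
Because $v$ has compact support, this is a motion satisfying \eqref{eq:bc} and \eqref{eq:ic}, with $R=R_*$ near $t=\tau$.
The field $x^\eps=\tilde p/\eps$ solves
\begin{align*}
 x^\eps_{tt}=(B^\eps x_s^\eps+f^\eps)_s,\qquad x^\eps(0,t)=x^\eps_s(\ell,t)=0,
\end{align*}
where, in $C^1([0,\ell]\times[0,\tau])$,
\begin{align*}
 B^\eps&=QBQ^\top=B+O(\eps),\\
 f^\eps&=\eps^{-1}QB(Q^\top T-T)=-Bv+O(\eps).
\end{align*}
The energy estimate for this equation is uniform in small $\eps$.
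If $x_0$ is in the domain of $A$ and $x_1\in V$, then $x\in C([0,\tau];H^2)$, and $x^\eps-x$ has zero data and a source of size $O(\eps)$ in $L^2$.
Thus $(x^\eps,x_t^\eps)\to(x,x_t)$ in $C([0,\tau];X)$.
By density and the uniform estimate, the same holds for all data in $X$.
We have obtained a $\delta$-recovery of cost at most $(\lambda+\delta)^2$.
Letting $\delta\downarrow0$ and then $\lambda\downarrow\sqrt{\mathcal J_*}$ proves \eqref{eq:value}.

(4) Codimension.
By \eqref{eq:value}, $\mathcal J=0$ means that $L$ vanishes on $\mathcal S$.
It suffices to show, for each of the two classes of tasks, that no nonzero $\Psi\in\mathcal S$ has $L(\Psi)=0$ throughout the class.
For tracking tasks, this would force $h=0$, and then $\Psi=0$ by Lemma~\ref{lem:obs}.
For sliding disturbances, it would force $T\cdot\Psi=T\cdot\Psi_t=0$ at $t=0$.
Since $(|\Psi|^2)_s=2\eta\,T\cdot\Psi$, we get $\Psi(\cdot,0)=0$, and likewise $\Psi_t(\cdot,0)=0$.
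Then $\zeta_z=0$ in \eqref{eq:repr}, so $\Psi=0$.
\end{proof}

\begin{remark}
The value \eqref{eq:value} does not depend on the shear, bending, or torsional stiffness, or on the rotational inertia.
For $y^*=0$, each unstable zero $z$ gives the explicit bound
\begin{align*}
 \mathcal J\ge\frac{2\re z}{\|\chi_z\|^2}\,\Big|\int_0^\ell(x_1+zx_0)\cdot\psi_z\,ds\Big|^2.
\end{align*}
The lower bound applies to any number and placement of moment actuators.
The straight posture is excluded because its axial waves are decoupled from $v$ in \eqref{eq:lin}.
\end{remark}

The obstruction survives in the planar model of \cite{source} with weak gravity.
Add a constant force $g\in\mathbb R^2$ to the right side of $p_{tt}=N_s$.
Define $N_g=(\ell-s)g$ and $\gamma_g=\gamma+\int_0^sB^{-1}N_g\,dr$.
With the input \eqref{eq:mc}, $(\gamma_g,R_*)$ is an equilibrium.
Define tasks, the shape output, and $\mathcal J$ relative to $\gamma_g$.

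\begin{corollary}\label{cor:gravity}
Let $d=2$ and $\nu>0$.
If $|g|$ is small enough, then $\mathcal J>0$ for some task at $(\gamma_g,R_*)$.
\end{corollary}

\begin{proof}
Let $\vartheta\in[-\pi,\pi]$ be the angle of $RR_*^\top$.
Taylor's formula gives
\begin{align*}
 N=N_g+B\tilde p_s+\vartheta k_g+O(\vartheta^2+|\tilde p_s|^2),
\end{align*}
where $k_g$ is smooth in $(s,g)$, and $k_0$ is normal and nowhere zero.
Let $S_g$ be the unit vector near $T$ that is orthogonal to $k_g$.
Replace the differential equations in \eqref{eq:ode} by
\begin{align*}
 \psi'=\eta S_g,\qquad\gamma_g'\cdot(\eta BS_g)'=z^2\gamma_g'\cdot\psi.
\end{align*}
This is a regular linear system that depends smoothly on small $g$ and reduces to \eqref{eq:ode} at $g=0$.
By Hurwitz's theorem, $\eta(\ell)=0$ for some $z$ with $\re z>0$.
Put $\Psi=\re(e^{-zt}\psi)$ and $h=\Psi_{tt}-(B\Psi_s)_s$.
Then $h$ is normal to $\gamma_g$, and $(N-N_g-B\tilde p_s)\cdot\Psi_s$ obeys the bound in \eqref{eq:key}.
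Step (1) above gives $|L(\Psi)|\le\|h\|_2\sqrt{\text{cost}}+C_\Psi\delta$ for every $\delta$-recovery.
For $x_0=0$, $y^*=0$, and $x_1=\re\psi$, we have $L(\Psi)=\|\re\psi\|^2$.
This is positive because $\psi'(0)=S_g(0)$.
\end{proof}

\section{Case Study}\label{sec:arc}
We now consider circular arcs, the postures assumed by constant curvature models.
Let $\kappa=\Theta/\ell>0$.
Equation \eqref{eq:scalar} becomes $\eta_z''=z^2\eta_z-\kappa^2(\eta_z-1)$, so
\begin{align}\label{eq:arc}
 \Delta(z)=\cos\mu+\Theta^2\,\frac{1-\cos\mu}{\mu^2},\quad\mu^2=\Theta^2-z^2\ell^2.
\end{align}
For $j\ge1$, let $I_j=\big((2j-\frac32)\pi,(2j-\frac12)\pi\big)$, and define
\begin{align*}
 f(\mu)=\frac{-\mu^2\cos\mu}{1-\cos\mu},\qquad\Theta_j=\max_{I_j}\sqrt f.
\end{align*}
The sequence $\Theta_j$ is increasing, since $f(\mu+2\pi)>f(\mu)$ on $I_j$.
Evaluating $f$ at the midpoint of $I_j$ gives $\Theta_j\ge(2j-1)\pi/\sqrt2$.

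\begin{theorem}\label{thm:arc}
For the gravity-free rod, a circular arc of bending angle $\Theta$ has
\begin{align*}
 \nu=2\,\#\{j\ge1:\Theta_j<\Theta\}.
\end{align*}
It is minimum phase if and only if $\Theta\le\Theta_1$.
\end{theorem}

\begin{proof}
For $z=i\omega$, the map $\omega\mapsto\mu$ is a diffeomorphism from $(0,\infty)$ onto $(\Theta,\infty)$.
If $\cos\mu=1$, then $\Delta=1$.
Otherwise, \eqref{eq:arc} gives
\begin{align*}
 \Delta=\mu^{-2}(1-\cos\mu)\big(\Theta^2-f(\mu)\big).
\end{align*}
Every positive root of $f=\Theta^2$ lies in some $I_j$, and it exceeds $\Theta$ because $f\le\mu^2/2$.

On $I_j$, the function $c=-\cos\mu$ is positive and concave, and
\begin{align*}
 \log f=2\log\mu+\log\frac{c}{1+c}.
\end{align*}
The last term is an increasing concave function of $c$, so $(\log f)''<0$.
Also, $f$ vanishes at both ends of $I_j$.
Hence $f=\Theta^2$ has two roots in $I_j$, with multiplicity, if $\Theta\le\Theta_j$, and none otherwise.

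For large $k$, the value $\omega=2k\pi/\ell$ corresponds to a value of $\mu$ between $I_k$ and $I_{k+1}$.
Formula \eqref{eq:count} then gives $\nu=2k-2\,\#\{j\le k:\Theta\le\Theta_j\}$, as claimed.
\end{proof}

\textit{Numerical values.}
The first maximum is attained near $\mu=3.874$ and gives $\Theta_1\approx2.530$, or about $145^\circ$.
Since $\Theta_2\ge3\pi/\sqrt2>2\pi$, every arc with $\Theta_1<\Theta\le2\pi$ has exactly two unstable zeros.
For a semicircle, Newton's method applied to \eqref{eq:arc} gives $z\ell\approx1.19\pm2.82i$.
The corresponding sliding mode grows by a factor of about $14$ per period.
For an arm of length $0.5$\,m with an axial wave speed of $10$\,m/s, its frequency is about $9$\,Hz.

\section{Conclusion}\label{sec:conclusion}
For a uniform Cosserat rod without gravity or damping, the zeros of the shape output are determined by a ball rolling along the posture.
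A total curvature of at most a right angle excludes unstable zeros, and this bound is sharp.
At every posture that is not straight, the unstable zeros give the exact small-signal limit on shape tracking by moments.

Three questions remain open.
Under gravity, we proved only that the planar obstruction persists for small loads, and we did not prove the positive result.
The inputs that approach \eqref{eq:value} are open-loop and fully distributed, with no bound on their size as $\delta\to0$, so a feedback design with finitely many actuators is still needed.
Finally, the lower bound says nothing about inputs that violate \eqref{eq:small} and exploit the quadratic terms in \eqref{eq:key}.

\end{document}
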